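\documentclass[11pt,a4paper]{article}
\usepackage[DIV=13]{typearea}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Risk}{\operatorname{Risk}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\rd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Monitoring with delayed reports: Sharp large-population limits for real-time estimation of a fractional contact rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
How accurately can today's contact rate be inferred from cases that are reported late? This paper answers the question for a stochastic Susceptible-Infected-Recovered (SIR) model whose log contact rate is a Gaussian fractionally integrated process of order $d>1/2$. Infections are reported after independent delays with a known distribution. The admissible distributions include the log-normal, the gamma and Weibull with shape at least one, and their convolutions. As the population size $N$ grows, the smallest achievable error at the end of the sample is determined together with its constant. For gamma and Weibull delays with shape $a$, the squared error is of order $N^{-(2d-1)/(2d+2a)}$. For log-normal delays with median $D$ and log standard deviation $s$, it equals the error of a forecast from a noise-free record that ends $(2e/\pi)D\exp(ds^2-s\sqrt{\log N})$ time units before the present. Hence no polynomial rate is possible. A one-sided deconvolution filter comes arbitrarily close to the bound under truncated squared loss, knowing only a compact range for $d$ and not the variance of the contact rate.

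\paragraph{Keywords.} Deconvolution, filtering, long memory, reporting delay, SIR model.

\paragraph{JEL-Classification.} C14, C22, C53.

\section{Introduction}

Containment policy should react to the contact rate as it is today, but the cases counted today were infected days ago. \citet{Har2021} tracks the contact rate of an SIR model by treating its logarithm as a fractionally integrated process of unknown order $d$ that is observed with noise. The resulting fractional filter is intended for use at the end of the sample. Its reliability is judged by comparing real-time estimates with later ones, and reporting lags are accommodated by stepping back three days. This leaves open the question on which any policy rule depends: once the delay is part of the model, how well can the current contact rate be known at all?

Without delays, much is known. \citet{Har2023} develops the estimation theory for fractional unobserved components models, \citet{BurDinShu2026} approximate the average mean squared error of the corresponding smoother, and \citet{AftChiKle2022} derive small-noise filtering errors in linear Gaussian models with fractional noise. With delays, epidemiologists rely on back-calculation and nowcasting \citep{BroGai1988,GosMcgBas2020,JahChiTib2022}, and \citet{ParDon2022} study limits on the timely detection of a resurgence. For Laplace deconvolution in Gaussian regression, \citet{AbrPenRoz2013} obtain minimax rates when the kernel has polynomial order. None of these results gives the optimal end-of-sample error in an epidemic with delayed reports. In particular, polynomial orders exclude the log-normal distribution, a standard description of the incubation period of COVID-19 \citep{LauGraBi2020}.

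This paper determines that error asymptotically, including its constant. The epidemic is a stochastic SIR process with a Gaussian fractional log contact rate, the delay distribution is known, and the population grows while the horizon stays fixed. For a class of delays that contains the usual parametric families, the answer depends on one explicit integral $\tau$ of the characteristic function of the delay, which is termed the blind window. Theorem \ref{th:lower} shows that no estimator, linear or not, is asymptotically more concentrated than a normal variable whose variance is an explicit multiple of $\tau^{2d-1}$. Theorem \ref{th:upper} shows that the multiple cannot be improved, even if $d$ and the variance of the contact rate have to be estimated.

Two regimes emerge. For gamma and Weibull delays, the blind window shrinks as a power of the population size. For log-normal delays it shrinks more slowly than any power, and it acts exactly like a dead time. To first order, the reports reveal everything about the contact rate before the window and nothing about the shocks inside it, although some infections from the window have already been reported.

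The methodological contribution is twofold. First, the lower bound reduces the nonlinear epidemic to a linear problem. The linearization error is not bounded directly. Instead, the part of it that is visible in the reports is absorbed into the Gaussian law of the contact rate by a change of variables. Second, the limiting filtering problem is solved in closed form for real orders. For integer orders the solution reduces to the constants of \citet{Kal2004} in inequalities for intermediate derivatives. The extension uses the double sine function, whose role in half-line problems for fractional operators is known from \citet{KuzKwa2018}.

Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the bound and introduces the filter. Section \ref{sec:cases} evaluates the bound for common delay distributions, and section \ref{sec:concl} concludes. Appendix \ref{app:proofs} contains the proofs, and appendix \ref{app:lemmas} the auxiliary lemmas.

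\section{A fractional SIR model with reporting delays}\label{sec:model}

Consider a population of size $N$ on a fixed time interval $[0,T]$, where $T$ is the present. Let $S^N_t$ and $I^N_t$ be the susceptible and infected fractions. Given the path of the contact rate $\beta_t$, they form a Markov jump process in which infections occur at rate $N\beta_tS^N_tI^N_t$ and removals at rate $N\gamma I^N_t$. The starting values are within $O(1/N)$ of constants $S_0,I_0>0$. The large-population limit solves
\begin{align}\label{eq:ode}
\dot S_t=-J_t,\qquad \dot I_t=J_t-\gamma I_t,\qquad J_t=\beta_tS_tI_t,
\end{align}
where $J_t$ is the incidence. The contact rate follows the Gaussian continuous-time version of the type II specification in \citet{Har2021}. Write $\chi_d(r)=r^{d-1}/\Gamma(d)$ for $r>0$ and $\chi_d(r)=0$ otherwise.

\begin{assumption}[Fractional contact rate]\label{as:1}
For a standard Brownian motion $B$, constants $d>1/2$ and $\sigma>0$, and a deterministic $\mu\in C^\infty[0,T]$,
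\begin{align*}
\log\beta_t=\mu_t+\sigma x_t,\qquad x_t=\int_0^t\chi_d(t-s)\rd B_s .
\end{align*}
\end{assumption}

The choice $d=1$ gives a random walk. The index of self-similarity is denoted by $H=d-1/2$.

Each infection after time zero is reported with a delay. The delays are independent of each other, of $B$, and of the epidemic. They have density $f$, distribution function $F$, and Laplace transform $L(p)=\int_0^\infty e^{-pr}f(r)\rd r$. The density may integrate to less than one, in which case some infections are never reported. Reports thus arrive at approximate rate $N\lambda_t$, where $\lambda_t=\int_0^tf(t-s)J_s\rd s$.

\begin{assumption}[Delay distribution]\label{as:2}
The density $f$ is bounded, continuous, and positive on $(0,\infty)$. Moreover, $L(p)/L_0(p)\to1$ as $|p|\to\infty$ in $\Re p\ge0$, where
\begin{align*}
L_0(p)=c_0e^{-\Phi(p)},\qquad \Phi(p)=\int_0^\infty(1-e^{-px})\frac{\kappa(x)}{x}\rd x ,
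\end{align*}
$c_0>0$, $\kappa\ge0$ is nonincreasing, and $\Phi(p)=O(p^\epsilon)$ as $p\to+\infty$ for every $\epsilon>0$.
\end{assumption}

Assumption \ref{as:2} says that at high frequencies the delay behaves like a self-decomposable distribution. The number $a=\kappa(0+)$ is called the delay index. It lies in $[1,\infty]$ because $f$ is bounded. A gamma distribution with shape $a\ge1$ and rate $b$ has $\kappa(x)=ae^{-bx}$. A Weibull distribution with shape $a\ge1$ qualifies with $L_0(p)=c_0(1+p)^{-a}$, by Watson's lemma. The log-normal distribution is self-decomposable \citep{Tho1977}, with $\Phi(p)$ of order $\log^2p$ and $a=\infty$. The class is closed under convolution, and the indices add, so an incubation period followed by a testing delay is covered. Excluded are delays with a strictly positive minimum and those with a left tail as thin as that of the inverse Gaussian distribution.

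The data are the report times $R_j\le T$. Infection times are not observed, while $N$, $f$, $\gamma$, $S_0$, and $I_0$ are known. An estimator is any function of the data, possibly randomized. As the reproduction rate is $\beta_T/\gamma$, all results below apply equally to its logarithm.

\section{The blind window and optimal real-time filtering}\label{sec:main}

For a signal-to-noise ratio $n>0$, let $\Omega=\Omega(n)$ be the unique positive solution of $\sqrt n\,|L_0(i\Omega)|=\Omega^d$. Above this frequency, the delayed signal is weaker than the counting noise. The blind window is
\begin{align}\label{eq:tau}
\tau(n)=\frac2\pi\int_{\Omega}^\infty\frac{\varrho(\omega)}{\omega^2}\rd\omega,\qquad
\varrho(\omega)=\log\frac{\omega^d}{\sqrt n\,|L_0(i\omega)|}.
\end{align}
To see its meaning, note that undoing the delay amplifies noise at high frequencies. An attenuation by $e^{-\varrho(\omega)}$ above $\Omega$ keeps this noise in check. By the classical gain-phase relation of \citet{Bod1945}, a causal filter cannot attenuate without lagging, and $\tau(n)$ is the smallest lag that comes with this attenuation.

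For $a<\infty$, set $m=d+a$, $\theta=\pi/(2m)$, and
\begin{align}\label{eq:c}
c(d,a)=\frac{\theta^{2d-1}}{\sin((2d-1)\theta)}
\exp\left(2\int_0^\infty\frac{\sinh(at)\sinh((d-1)t)}{t\sinh(t)\cosh(mt)}\rd t\right).
\end{align}
For $a=\infty$, set $c(d,\infty)=1/((2d-1)\Gamma(d)^2)$. The benchmark for the squared error is
\begin{align}\label{eq:r}
r_N^2=\sigma^2\,c(d,a)\,\tau(n_N)^{2d-1},\qquad n_N=N\sigma^2J_T^2/\lambda_T .
\end{align}
It is random, since it depends on the current state of the epidemic. The performance of estimators $\hat b_N$ of $\log\beta_T$ is measured by the truncated squared loss
\begin{align*}
\Risk(\hat b)=\lim_{M\to\infty}\limsup_{N\to\infty}\E\min\left\{M,\frac{(\hat b_N-\log\beta_T)^2}{r_N^2}\right\}.
\end{align*}

\begin{theorem}[Lower bound]\label{th:lower}
Let assumptions \ref{as:1} and \ref{as:2} hold, and let $Z$ be standard normal. Every sequence of estimators, even one that uses $d$, $\sigma$, and $\mu$, satisfies
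\begin{align*}
\limsup_{N\to\infty}\Pr\big(|\hat b_N-\log\beta_T|\le z\,r_N\big)\le\Pr(|Z|\le z)\qquad\text{for all }z>0 .
\end{align*}
In particular, $\Risk(\hat b)\ge1$.
\end{theorem}

The proof in appendix \ref{app:proofs} reveals to the observer everything that happened until shortly before $T$. The remaining reports are then shown to be close to a Poisson process. A change of variables makes its intensity linear in the remaining shocks. Finally, the shocks are shifted in the direction that moves $\log\beta_T$ most and is hardest to detect.

The filter that matches the bound is introduced next. Let a tilde denote the Laplace transform. Given a kernel $k$ on $[0,\infty)$ and a bandwidth $h$, define weights $w$, vanishing on $(-\infty,0)$, and an incidence estimate by
\begin{align}\label{eq:w}
\tilde w(p)=\frac{\tilde k(hp)}{L(p)}\quad\text{for large }\Re p,\qquad \hat J_t=\frac1N\sum_jw(t-R_j).
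\end{align}
Thus $w*f=k_h$, where $k_h(r)=k(r/h)/h$, and $\hat J_t$ uses only reports received by time $t$. The measurement equation in \citet[eqn.~5]{Har2021} is then applied to $\hat J$ in place of reported incidence:
\begin{align}\label{eq:filter}
\hat b_N=\log\frac{\hat J_T}{\hat S_T\hat I_T},\qquad
\hat S_T=S_0-\int_0^T\hat J_t\rd t,\qquad
\hat I_T=I_0e^{-\gamma T}+\int_0^Te^{-\gamma(T-t)}\hat J_t\rd t,
\end{align}
with $\hat b_N=0$ if the logarithm is undefined.

\begin{theorem}[Adaptive attainment]\label{th:upper}
Let assumptions \ref{as:1} and \ref{as:2} hold, and fix $1/2<d_{min}<d_{max}<\infty$ and $\varepsilon>0$. Kernel and bandwidth in \eqref{eq:w} can be selected from the data, without using $d$, $\sigma$, or $\mu$, such that \eqref{eq:filter} satisfies $\Risk(\hat b)\le1+\varepsilon$ for every $d\in[d_{min},d_{max}]$, every $\sigma>0$, and every $\mu$.
\end{theorem}

Together, the two theorems show that the infimum of the risk equals one, whether or not the persistence is known. For $a<\infty$, the kernel approximates the solution of a scale-free filtering problem, and both smoothing bias and counting noise contribute to the error. For $a=\infty$, the filter first reconstructs the path up to $T-\tau$ with negligible noise and then forecasts across the blind window.

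\section{Results for common delay distributions}\label{sec:cases}

\subsection{Gamma and Weibull delays}

\begin{corollary}[Polynomial rate]\label{co:gamma}
Under assumptions \ref{as:1} and \ref{as:2}, suppose that $L(p)\sim c_1p^{-a}$ as $p\to+\infty$. Then
\begin{align*}
r_N^2\sim\sigma^2\,\theta^{1-2d}c(d,a)\,\big(c_1^2n_N\big)^{-\frac{2d-1}{2d+2a}} .
\end{align*}
\end{corollary}

The corollary covers sums of independent gamma and Weibull delays with shapes at least one. The exponent is the one familiar from deconvolution, and it depends on the delay only through its left tail. For a random walk, the constant $\theta^{1-2d}c(d,a)$ is $1/\sin(\pi/(2+2a))$. For $d=1.25$, which is close to three of the four estimates in \citet{Har2021}, a delay with shape $a=5$ gives the exponent $0.12$. The exponent of the linear filter without delay is $0.6$.

\subsection{Log-normal delays}

\begin{corollary}[Subpolynomial rate]\label{co:logn}
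Let assumption \ref{as:1} hold, let each infection be reported with a fixed positive probability, and let its delay then be log-normal with median $D$ and log standard deviation $s>0$. Then
\begin{align*}
r_N^2\sim\frac{\sigma^2\,\tau(N)^{2d-1}}{(2d-1)\Gamma(d)^2},\qquad
\tau(N)\sim\frac{2e}{\pi}\,D\exp\left(ds^2-s\sqrt{\log N}\right).
\end{align*}
\end{corollary}

The first expression is the variance of $\log\beta_T$ given the exact path of the contact rate up to $T-\tau(N)$. The reporting probability does not appear in it. Thus, doubling the share of detected cases has no first-order effect, whereas halving all delays halves the blind window. The dependence on $N$ is weak. With $s=0.42$, as estimated for the incubation period by \citet{LauGraBi2020}, the asymptotic expression for $\tau(N)$ falls by only $41\%$ between $N=10^4$ and $N=10^8$. This illustrates the formula and is not a finite-sample guarantee.

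\subsection{How long to wait}

When $a=\infty$, the blind window also determines how far to step back from the end of the sample.

\begin{corollary}[Sharp cutoff in the lag]\label{co:lag}
Let assumptions \ref{as:1} and \ref{as:2} hold with $a=\infty$ and known $d$, and fix $u\ge0$. If $\log\beta_T$ is replaced by $\log\beta_{T-u\tau(N)}$ in the definition of the risk, with $r_N$ unchanged, then the infimum of the risk over all estimators is $\max(1-u,0)^{2d-1}$.
\end{corollary}

Any lag that is a fixed fraction of $\tau(N)$ therefore leaves an error of the same order as in real time, while the lag $\tau(N)$ removes it to first order.

\section{Conclusion}\label{sec:concl}

For a large stochastic SIR epidemic with a Gaussian fractional log contact rate and a known delay distribution satisfying assumption \ref{as:2}, this paper derives the exact first-order limit on real-time monitoring. The limit is set by the blind window \eqref{eq:tau}. Unknown persistence costs nothing to first order. The delay, in contrast, changes the rate of convergence, and a log-normal delay rules out every polynomial rate.

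The lower bound continues to hold if reports are aggregated to daily counts or if the delay distribution is unknown, as both only remove information. The attainable error in these settings is left open, and so is the error when infection dates are recorded or when policy feeds back on the contact rate.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

The symbol $\lesssim$ denotes an inequality up to a constant that does not depend on $N$. Unless indicated otherwise, $\|\cdot\|$ is the $L^2$ norm, with $\|\tilde g\|^2=(2\pi)^{-1}\int|\tilde g(i\omega)|^2\rd\omega$ for transforms. The infection times are $t_j$, and $C^N_t=S^N_0-S^N_t$. Given $B$, the contact rate is bounded. The inequalities of Doob and Gronwall therefore give the standard bound
\begin{align}\label{eq:lln}
\E\Big[\sup_{t\le T}\big(|S^N_t-S_t|+|I^N_t-I_t|\big)^2\,\Big|\,B\Big]=O(1/N),
\end{align}
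where, as always when conditioning on $B$, the constant may depend on the path.

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put $\Omega=\Omega(N)$, $\delta=\tau(N)\log^2N$, $t_0=T-\delta$, and $q=\lceil\log^2N+e^2\delta\Omega\rceil$. By lemma \ref{L:delay}(b),
\begin{align}\label{eq:small}
q^{C}\delta^{c}\to0\qquad\text{for all }C,c>0 .
\end{align}
Let $\mathcal F$ be generated by $B$ and the epidemic up to $t_0$, and by the reports up to $t_0$, each matched with its infection. Let $Y$ be the point process of reports in the window $(t_0,T]$. Every estimator is a function of $\mathcal F$, $Y$, and independent randomization. Within the window, time is measured from $t_0$ and convolutions start at $t_0$. Write $x_{t_0+s}=x^0_s+\xi_s$, where $x^0$ is $\mathcal F$-measurable and $\xi$ is a copy of $x$ on $[0,\delta]$ that is independent of $\mathcal F$.

\medskip\noindent\emph{Step 1: Poisson approximation.}
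Condition on $\mathcal F$, $\xi$, and the whole epidemic. The infections not reported by $t_0$ have independent report times, with densities
\begin{align*}
f_j(s)=\frac{f(t_0+s-t_j)}{1-F(t_0-t_j)}\le\frac{\sup f}{1-F(T)},\qquad 0<s\le\delta .
\end{align*}
By lemma \ref{L:poisson}, $Y$ is within $O(\delta^{1/2})$ in total variation of a Poisson process with intensity
\begin{align*}
\sum_jf_j(s)=N\lambda^N(s)+N\int_{t_0}^{t_0+s}f(t_0+s-t)\rd C^N_t .
\end{align*}
Here $N\lambda^N$ collects the terms with $t_j\le t_0$ and is $\mathcal F$-measurable. Its normalized infimum $\lambda_*=\inf_s\lambda^N(s)$ is bounded, and
\begin{align}\label{eq:lam}
\lambda_*\ge\lambda_T-o_p(1).
\end{align}
Indeed, keep only the terms with $t_j\le T-\epsilon$. By uniform continuity of $f$, their contribution to $\lambda^N$ varies by $o(1)$ over the window. Given the epidemic, its value at $s=\delta$ has mean $\int_0^{T-\epsilon}f(T-t)\rd C^N_t$ and variance $O(1/N)$. Now use \eqref{eq:lln} and let $\epsilon\to0$.

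The squared total variation distance between Poisson processes with intensities $\Lambda_1,\Lambda_2$ is at most $\int(\Lambda_1-\Lambda_2)^2/\Lambda_1$. Replacing $\mathrm dC^N_t$ by $J_t\rd t$ changes the integral above by a martingale term with variance $O(\delta/N)$ given $B$, and by a drift term of order $O_p(\delta N^{-1/2})$. The resulting squared distance is $O_p(\delta^2)$. Hence one may assume that, given $\mathcal F$ and $\xi$, the process $Y$ is Poisson with intensity $N(\lambda^N+f*J^\xi)$. Here $J^\xi$ is the incidence from \eqref{eq:ode} on the window, regarded as a function of $\xi$.

Let $c=\min(H,1)/2$. The $\mathcal F$-measurable event on which
\begin{align*}
J_{t_0}\ge1/M,\qquad\lambda_*\ge1/M,\qquad\beta_{t_0}\le M,\qquad\sup_s|x_s^0-x_{t_0}|\le\delta^c
\end{align*}
has probability arbitrarily close to one for large $M$ and $N$. Steps 2 and 3 are conditional on $\mathcal F$ and hold uniformly on this event.

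\medskip\noindent\emph{Step 2: Exact linearization at low frequencies.}
Write $J^\xi=J^0+\sigma J_{t_0}(\xi+\rho(\xi))$, so that $\rho(0)=0$. For paths $\xi_1,\xi_2$ bounded by $\delta^c$, the corresponding contact rates differ by $\sigma\beta_{t_0}(\xi_1-\xi_2)(1+O(\delta^c))$. The products $SI$ equal $S_{t_0}I_{t_0}+O(\delta)$ and differ by $O(\delta\|\xi_1-\xi_2\|_\infty)$. Thus $\rho$ has Lipschitz constant $O(\delta^c)$ in the supremum norm on such paths. Extend it to all continuous paths by clipping the argument at $\pm\delta^c$. With probability tending to one, this leaves $\rho(\xi)$ unchanged.

Rescale by $\xi_{\delta u}=\delta^HX_u$, so that $X$ is a copy of $x$ on $[0,1]$. Let $\bar\rho(X)$ be $\rho(\xi)$ rescaled in the same way, and let $\Pi$ project $L^2(0,1)$ onto the polynomials of degree below $q$. For such a polynomial $Q$, the variance of $\langle X,Q\rangle$ is the squared norm of the fractional integral of $Q$ of order $d$, taken from the right endpoint. Up to a constant, this norm dominates that of the integral of integer order $\lceil d\rceil$, which is a polynomial whose $\lceil d\rceil$-th derivative is $\pm Q$. Markov's inequality for polynomials gives $\Var\langle X,Q\rangle\gtrsim q^{-2C}\|Q\|^2$ for a constant $C$. Hence the covariance matrix $\Sigma$ of $\Pi X$ satisfies $\|\Sigma^{-1/2}\|\lesssim q^C$.

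Set $Z=\Sigma^{-1/2}\Pi X\in\mathbb R^q$. Then $X=\sum_jZ_je_j+X^\perp$, where $e_j(u)=\E[X_uZ_j]$, $\sum_je_j(u)^2\lesssim1$, $\Pi X^\perp=0$, and $X^\perp$ is independent of $Z$. Define
\begin{align*}
R=\Sigma^{-1/2}\Pi\bar\rho(X),\qquad X'=X+\sum_jR_je_j,\qquad\epsilon_N=q^C\delta^c .
\end{align*}
Then $|R|=O_p(\epsilon_N)$. For fixed $X^\perp$, $R$ is a function of $Z$ with Lipschitz constant $O(\epsilon_N)$. Therefore $z\mapsto z+R(z)$ is a bi-Lipschitz bijection, and the density of $Z+R$ relative to the standard normal, evaluated at $Z+R$, is
\begin{align*}
\exp\big(\langle Z,R\rangle+|R|^2/2\big)\big/\det(\mathrm{Id}+\nabla R)=1+O_p(q\epsilon_N).
\end{align*}
By \eqref{eq:small}, the total variation distance between the laws of $X'$ and $X$ tends to zero. Let $\xi'$ be $X'$ on the original scale. Then $\|\xi'-\xi\|_\infty=O_p(\delta^H\epsilon_N)=o_p(\tau(N)^H)$.

The residual $y=X+\bar\rho(X)-X'$ satisfies $\Pi y=0$ and $\|y\|=O_p(\epsilon_N)$. A Taylor expansion of the exponential gives $|\tilde y(iu)|\le\|y\|\,|u|^q/q!\le e^{-q}\|y\|$ for $|u|\le\delta\Omega$. For $|\omega|\ge\Omega$ one has $N|L(i\omega)|^2\lesssim\Omega^{2d}$. By Plancherel's theorem and \eqref{eq:small},
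\begin{align*}
N\|f*(\xi+\rho(\xi)-\xi')\|^2\lesssim\delta^{2d}\|y\|^2\big(Nqe^{-2q}+\Omega^{2d}\big)=O_p(\epsilon_N^2q^{2d})=o_p(1).
\end{align*}
Apply the bound for Poisson processes once more and rename $\xi'$ as $\xi$. It remains to treat the model in which $\xi$ is a copy of $x$ and $Y$ is Poisson with intensity $N\max(\lambda^\xi,0)$, where
\begin{align*}
\lambda^\xi=\lambda^0+\sigma J_{t_0}f*\xi,\qquad\lambda^0=\lambda^N+f*J^0\ge\lambda_* .
\end{align*}

\noindent\emph{Step 3: The least favorable shift.}
Let $n=N\sigma^2J_{t_0}^2/\lambda_*$, and let $P(n)$ be as in lemma \ref{L:linear}. Choose $v$ and $g=\chi_d*v$ such that $\|v\|^2+n\|f*g\|^2=1$ and $g(\delta)=P(n)^{1/2}$. Fix $t>0$. With probability tending to one, the log likelihood ratio of the law of $(\xi-tg,Y)$ to that of $(\xi,Y)$ is
\begin{align*}
-t\int_0^\delta v(s)\rd B_{t_0+s}-\frac{t^2}2\|v\|^2+\int\log(1+tu)\rd Y-tN\int u\lambda^\xi,\qquad u=\frac{\sigma J_{t_0}f*g}{\lambda^\xi}.
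\end{align*}
Here $\|u\|_\infty=O_p(\delta^H)$ and $N\int u^2\lambda^\xi=\mathcal I+o_p(1)$, where
\begin{align*}
\mathcal I=N\sigma^2J_{t_0}^2\int(f*g)^2/\lambda^0\le n\|f*g\|^2
\end{align*}
does not depend on $\xi$. Apply the central limit theorem for Poisson integrals given $\xi$. Along subsequences, the log likelihood ratio converges to $\mathrm N(-s^2/2,s^2)$ with $s^2=t^2\lim(\|v\|^2+\mathcal I)\le t^2$. The total variation distance between the two laws is thus at most $\Pr(|Z|\le t/2)+o(1)$, for a scalar standard normal $Z$.

Let $\mathcal E=(\hat b_N-\log\beta_T)/(\sigma P(n)^{1/2})$. The shift turns $\mathcal E$ into $\mathcal E+t$. For $t>2z$,
\begin{align*}
\Pr(|\mathcal E|\le z)\le\Pr(\mathcal E\le z)-\Pr(\mathcal E+t\le z)\le\Pr(|Z|\le t/2)+o(1).
\end{align*}
By \eqref{eq:lam}, $n\le(1+o_p(1))n_N$. Since $\tau$ is nonincreasing and regularly varying by lemma \ref{L:delay}, lemma \ref{L:linear} gives $r_N\le(1+o_p(1))\sigma P(n)^{1/2}$. The first claim follows by letting $M\to\infty$ and using the continuity of the normal distribution. The second follows by integrating the tail probabilities and applying Fatou's lemma.
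\end{proof}

The upper bound uses the following kernels. Put $K=\lceil d_{max}\rceil+1$. Let $\mathcal K$ consist of the real functions $k$ on $[0,\infty)$ whose transform is analytic and decreases faster than any power of $|p|$ on some half-plane $\Re p\ge-b$, $b>0$, and satisfies $\tilde k(p)=1+O(p^{K+1})$ at zero. Such kernels are smooth, vanish at zero, decay exponentially together with their derivatives, and reproduce polynomials of degree $K$. Convergence in $\mathcal K$ means pointwise convergence of the transforms, with a common $b$ and common decay bounds. Define
\begin{align*}
\psi_k=\chi_d-\chi_d*k,\qquad V(k)=\|\psi_k\|^2=\|(1-\tilde k)/p^d\|^2 .
\end{align*}
Convergence in $\mathcal K$ implies convergence of $\psi_k$ in $L^2$. Fix $\varphi\in\mathcal K$ with support in $[1,2]$ and $|\tilde\varphi(p)|\lesssim\exp(-|p|^{1/2})$ on $\Re p\ge-1$. A suitable linear combination of a Gevrey bump function and its derivatives has these properties. Finally, fix a large $c$ as in lemma \ref{L:delay}(a), and write $\|w\|_c^2=\int_0^\infty w(r)^2e^{-2cr}\rd r$.

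\begin{proof}[Proof of Theorem \ref{th:upper}]
\emph{Step 1: Expansion of the error.}
Let $k_N\to k$ in $\mathcal K$ and $h\to0$ be deterministic, and write $k_h(r)=k_N(r/h)/h$. Choose a noninteger $\alpha<H$ with $\alpha'=\alpha+\min(\alpha,1)>H$. Almost surely $x\in C^\alpha[0,T]$, and then \eqref{eq:ode} gives $S,I\in C^{\alpha+1}[0,T]$. Thus $\log J-\sigma x\in C^{\alpha+1}[0,T]$.

Expand $x$ and $\log J-\sigma x$ into their Taylor polynomials at $t\in[T/2,T]$. The remainder for $x$ is $O(|s-t|^\alpha)$. After exponentiating, it enters $J_s$ with the factor $\sigma J_t$, up to $O(|s-t|^{\alpha'})$. With $J$ and $x$ set to zero at negative times, this gives
\begin{align*}
J_s-\sigma J_tx_s=Q_t(s)+O\big(|s-t|^{\alpha'}+|s-t|^{K+1}\big),\qquad s\le T,
\end{align*}
uniformly in $t$, for a polynomial $Q_t$ of degree at most $K$. Consequently,
\begin{align}\label{eq:bias}
(k_h*J)_t-J_t=\sigma J_t\big((k_h*x)_t-x_t\big)+O(h^{\alpha'}).
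\end{align}
Next, decompose
\begin{align}\label{eq:dec}
\hat J_t=(k_h*J)_t+\int_0^tk_h(t-s)\,(\mathrm dC^N_s-J_s\rd s)+\eta_t .
\end{align}
By partial integration and \eqref{eq:lln}, the middle term is $O(N^{-1/2}/h)$ in root mean square given $B$. Given the epidemic, $\eta_t$ is a sum of independent centered terms with variance at most $N^{-2}\sum_j(w^2*f)(t-t_j)$. Hence
\begin{align}\label{eq:noise}
\E[\eta_t|B]=0,\qquad\E[\eta_t^2|B]\le\frac1N\int_0^tw(r)^2\big(\lambda_{t-r}+o(1)\big)\rd r .
\end{align}

Suppose now that $h\gtrsim1/\Omega(N)$ and $\|w\|_c^2=O(Nh^{2H})$. By lemma \ref{L:delay}(a), $Nh^{2H+2}\to\infty$, so the middle term in \eqref{eq:dec} is $o_p(h^H)$. The estimates $\hat S_T$ and $\hat I_T$ decompose in the same way. Their smoothing bias is $O(h^{\alpha+1})$, and their weights have transforms $\tilde w(p)/p$ and $\tilde w(p)/(p+\gamma)$. On bounded parts of the line $\Re p=c$, $\tilde w$ is bounded uniformly in $N$. The squared norms of these weights are therefore at most $O(1)+\|w\|_c^2/M^2$ for every $M$, which is $o(Nh^{2H})$. Thus both estimates have error $o_p(h^H)$, and
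\begin{align}\label{eq:exp}
\hat b_N-\log\beta_T=-\sigma h^H\zeta_N+\frac{\eta_T}{J_T}+o_p(h^H),\qquad
\zeta_N=h^{-1/2}\int_0^T\psi_k\Big(\frac{T-s}h\Big)\rd B_s .
\end{align}
The variable $\zeta_N$ is Gaussian, and its integrand concentrates at $T$. Approximating a bounded functional $\Xi$ of $B$ by functionals of the path up to $T-\epsilon$ gives
\begin{align}\label{eq:mix}
\E[\zeta_N^2\,\Xi]\to V(k)\E[\Xi].
\end{align}

\noindent\emph{Step 2: Finite delay index.}
Fix $k\in\mathcal K$. By lemma \ref{L:delay}(a) and (c), $w$ is well defined, and dominated convergence yields
\begin{align*}
\|w\|_c^2=\frac1{2\pi}\int\frac{|\tilde k(h(c+i\omega))|^2}{|L(c+i\omega)|^2}\rd\omega\sim\frac{\|p^a\tilde k\|^2}{h\,|L_0(i/h)|^2}.
\end{align*}
The same asymptotics hold with $c+1$ in place of $c$. Hence the mass of $w^2$ on $[0,T]$ concentrates at zero, and $\lambda_{T-r}$ in \eqref{eq:noise} can be replaced by $\lambda_T$. Let $h\Omega(N)$ converge to a positive limit, so that $h\Omega(n_N)$ converges to a positive functional $u$ of $B$. Given $B$, the second moment of the two leading terms in \eqref{eq:exp}, divided by $r_N^2$, is at most
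\begin{align}\label{eq:fin}
(1+o(1))\,\frac{u^{2H}\zeta_N^2+u^{-1-2a}\|p^a\tilde k\|^2}{\theta^{1-2d}c(d,a)} .
\end{align}

\noindent\emph{Step 3: Infinite delay index.}
Take $k$ as in lemma \ref{L:kernel}(b). Let $\tau$, $\Omega$, and the function $\Theta$ of lemma \ref{L:delay}(d) correspond to $n=N$. Set $h=\tau$ and
\begin{align}\label{eq:kN}
\tilde k_N(p)=Q_N(p)\,e^{p+1}\,\Theta\big((p+1)/\tau\big)\,\tilde k(p).
\end{align}
The factor $e^{p+1}\Theta((p+1)/\tau)$ tends to one locally uniformly in $\Re p>-1$, and $Q_N$ is the Taylor polynomial of degree $K$ of its reciprocal at zero. Since $|\Theta|\le1$ and $e^p\tilde k(p)$ decreases rapidly, $k_N\to k$ in $\mathcal K$.

By lemma \ref{L:delay}(d) and \eqref{eq:phi}, $\Theta(p+1/\tau)/L(p)$ is bounded on $\Re p\ge c$ for each $N$, so $w$ is well defined. For $|\omega|\ge\Omega$, parts (a) and (d) of the lemma give
\begin{align*}
|\tilde w(c+i\omega)|\lesssim\frac{\sqrt N\,|L_0(c+1/\tau+i\omega)|}{|\omega|^d\,|L_0(i\omega)|}\lesssim\sqrt N\,|\omega|^{-d}.
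\end{align*}
For $|\omega|<\Omega$, the left side is $O(1/|L_0(i\Omega)|)=O(\sqrt N\,\Omega^{-d})$. Therefore $\|w\|_c^2\lesssim N\Omega^{-2H}=o(N\tau^{2H})$. The noise in \eqref{eq:exp} is negligible, and
\begin{align}\label{eq:inf}
\hat b_N-\log\beta_T=-\sigma\tau(N)^H\zeta_N+o_p(\tau(N)^H).
\end{align}
The same expansion, with the same $\zeta_N$, holds if $\tau$, $\Omega$, and $\Theta$ are computed from a deterministic $d_N=d+O(1/\log N)$. Indeed, $\Omega^{d_N-d}$ is then bounded away from zero and infinity, and $\tau$ changes by a factor $1+o(1)$.

\medskip\noindent\emph{Step 4: Pilot estimates.}
The order is estimated by comparing energies at two scales, as in \citet{GloHof2007}. Let $\Omega_*$ be the value of $\Omega(N)$ for $d=d_{max}$, and $\ell=\Omega_*^{-1/2}$. By lemma \ref{L:delay}(b), $\ell^\epsilon\log N\to0$ for all $\epsilon>0$. Denote by $\hat J^h$ the estimate \eqref{eq:w} with kernel $\varphi$ and $h\in\{\ell,2\ell,4\ell\}$.

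For $|\omega|>\Omega_*$, the numerator of $\tilde w(c+i\omega)$ is $O(\exp(-|\omega|^{1/4}))$, which outweighs $1/L$ by \eqref{eq:phi}. Thus $\|w\|_c\lesssim\ell^{-1}/|L_0(i\Omega_*)|$, and the last two terms in \eqref{eq:dec} are $O(\ell^{2d_{max}-1})$ in root mean square given $B$. As $2d_{max}-1>H$, \eqref{eq:bias} gives, for some $\epsilon>0$ and in $L^2(T/2,T)$,
\begin{align*}
\hat J^{2\ell}_t-\hat J^\ell_t=\sigma\ell^HJ_tG_t+O_p(\ell^{H+\epsilon}),\qquad G_t=\ell^{-1/2}\int_0^t\Delta\Big(\frac{t-s}\ell\Big)\rd B_s .
\end{align*}
Here $\tilde\Delta(p)=(\tilde\varphi(2p)-\tilde\varphi(p))/p^d$ is bounded and not identically zero, and $\Delta(r)=O(r^{-3})$ by the vanishing moments of $\varphi$. Hence $\E G_t^2=\|\Delta\|^2+O(\ell)$, and the covariance operator of $G$ has norm $O(\ell)$. The integral of $G_t^2$ over an interval of length at most $\ell^{1/2}$ thus has variance $O(\ell^{3/2})$. Sum over such intervals and use the H\"older continuity of $J$. For some $\epsilon>0$,
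\begin{align*}
\mathcal Q(\ell):=\int_{T/2}^T(\hat J^{2\ell}_t-\hat J^\ell_t)^2\rd t=\sigma^2\ell^{2H}\|\Delta\|^2\int_{T/2}^TJ_t^2\rd t\;\big(1+O_p(\ell^\epsilon)\big),
\end{align*}
and likewise with $2\ell$ in place of $\ell$. Let $\hat d$ be $\frac12+\frac12\log_2(\mathcal Q(2\ell)/\mathcal Q(\ell))$, clipped to $[d_{min},d_{max}]$. Then $(\hat d-d)\log N=o_p(1)$. Solving the last display for $\sigma^2$, with $\hat d$ and $\hat J^\ell$ inserted, gives a consistent $\hat\sigma^2$. Moreover, $\hat J_T^\ell$ is consistent for $J_T$, and the number of reports in $(T-\ell,T]$ divided by $N\ell$ is consistent for $\lambda_T$. This yields $\hat n$ with $\hat n/n_N\to1$ in probability.

\medskip\noindent\emph{Step 5: Selection.}
Lemma \ref{L:kernel} provides, for each $d$, a kernel that attains the bound stated there within a factor $1+\varepsilon/3$. Both sides of that bound are continuous in $d$. By compactness, $[d_{min},d_{max}]$ splits into finitely many intervals, on the closure of each of which one kernel attains it within $1+\varepsilon/2$. Select the interval containing $\min(\hat d+1/\log N,d_{max})$. With probability tending to one, this is one fixed interval whose closure contains $d$, so the kernel $k$ can be treated as fixed.

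If $a=\infty$, round $\hat d$ to a multiple of $1/\log N$ and use \eqref{eq:kN}. With probability tending to one, the rounded value is one of two deterministic numbers, and \eqref{eq:inf} holds for both. Since $\tau(n_N)\sim\tau(N)$, the risk is at most $V(k)/c(d,\infty)\le1+\varepsilon$.

If $a<\infty$, compute $\hat\Omega$ from $\hat d$ and $\hat n$. By regular variation, $\hat\Omega/\Omega(n_N)\to1$ in probability. Obtain $h$ by rounding $-\log\hat\Omega$ to the grid $\epsilon(\mathbb Z+U)$ and exponentiating, where $U$ is an independent uniform variable on $[0,1]$ that rules out ties. Pass to a subsequence along which $\log\Omega(N)$ converges modulo $\epsilon$, and condition on $U$. With probability tending to one, $h$ is then a member of a countable family of deterministic sequences of the type in step 2, and its index is a functional of $B$. The corresponding $u$ satisfies $|\log u|\le\epsilon$. Apply \eqref{eq:exp} for each index. Conditional Jensen's inequality for $\min\{M,\cdot\}$, together with \eqref{eq:fin} and \eqref{eq:mix}, bounds the risk by $e^{2m\epsilon}(1+\varepsilon/2)$. For small $\epsilon$, this is below $1+\varepsilon$ for all $d\le d_{max}$.
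\end{proof}

\begin{proof}[Proof of Corollary \ref{co:gamma}]
By lemma \ref{L:delay}(c), $|L_0(i\omega)|\sim c_1\omega^{-a}$. Thus $\Omega(n)\sim(c_1^2n)^{1/(2m)}$ and $\tau(n)\sim1/(\theta\Omega(n))$. Insert this into \eqref{eq:r}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:logn}]
By lemma \ref{L:delay}(d), constant factors in $n$ or $L_0$ do not affect $\tau$ to first order. Hence $\tau(n_N)\sim\tau(N)$, and the reporting probability may be set to one. Write the delay as $De^{sZ}$ and shift the contour of integration by $-i\pi/(2s)$ to obtain
\begin{align*}
L(i\omega)=\frac{e^{\pi^2/(8s^2)}}{\sqrt{2\pi}}\int\exp\big(-\omega De^{sz}-z^2/2\big)\,e^{i\pi z/(2s)}\rd z .
\end{align*}
The first factor of the integrand is log-concave. Its mode is $-y/s$, where $y=y(\omega)$ solves $ye^y=s^2D\omega$, and the curvature of its logarithm there is $1+y\to\infty$. It therefore concentrates at the mode, and Laplace's method gives
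\begin{align*}
-\log|L(i\omega)|=\frac{y^2+2y}{2s^2}+O(\log y).
\end{align*}
For $u\ge1$, the difference $y(u\omega)-y(\omega)$ lies in $[0,\log u]$ and tends to $\log u$. With $y=y(\Omega)$, it follows that $s^2\varrho(u\Omega)/y\to\log u$, dominated by a multiple of $(1+\log u)^2$. Thus
\begin{align*}
\tau(N)\sim\frac{2y}{\pi s^2\Omega}=\frac2\pi De^{-y}.
\end{align*}
Since $\log\Omega=y+O(\log y)$, the equation defining $\Omega$ reads $(y+1+ds^2)^2=s^2\log N+O(\log y)$. Hence $y=s\sqrt{\log N}-1-ds^2+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:lag}]
Write $\tau=\tau(N)$. For the lower bound, let $u<1$, and evaluate the numerator in lemma \ref{L:linear} at $\delta-u\tau$. In its proof, this replaces the target $\chi_d$ by $\chi_d(\cdot-u\tau)$ and the limit $\int_0^1\chi_d^2$ by $\int_0^{1-u}\chi_d^2=(1-u)^{2H}c(d,\infty)$. The proof of theorem \ref{th:lower} then applies with $g(\delta-u\tau)$ in place of $g(\delta)$, since its step 2 controls $\xi'-\xi$ uniformly.

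For the upper bound, replace $\tilde k(p)$ in \eqref{eq:kN} by $e^{-up}\tilde k((1-u)p)$ if $u<1$, and by $e^{-up}\tilde\varphi(\epsilon p)$ if $u\ge1$. Replace $I_0e^{-\gamma T}$ in \eqref{eq:filter} by $I_0e^{-\gamma(T-u\tau)}$. The new transform still decreases rapidly after multiplication by $e^p$, so the noise remains negligible. Now $\tilde k_N(p)=e^{-up}+O(p^{K+1})$, which means that polynomials are reproduced at $t=T-u\tau$. The expansion preceding \eqref{eq:bias}, taken at this $t$, gives \eqref{eq:inf} for the lagged target. The limiting variance of $\zeta_N$ is $\lim\|(e^{-up}-\tilde k_N)/p^d\|^2$, which equals $(1-u)^{2H}V(k)$ in the first case and $\epsilon^{2H}V(\varphi)$ in the second. Lemma \ref{L:kernel}(b) and $\epsilon\to0$ complete the proof.
\end{proof}

\section{The delay transform and the linear problem}\label{app:lemmas}

\begin{lemma}[Properties of the delay transform]\label{L:delay}
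Under assumption \ref{as:2}, with $\Omega=\Omega(n)$, $\tau=\tau(n)$, and $n\to\infty$:
\begin{enumerate}[label=(\alph*)]
\item $|L_0(i\omega)|$ is nonincreasing in $\omega>0$ and is $o(\omega^{-1/2})$. For every large fixed $c$, $|L/L_0|$ is bounded away from zero and infinity on $\Re p\ge c$. So is $|L(c+i\omega)/L_0(i\omega)|$, which tends to one as $|\omega|\to\infty$.
\item $\tau\gtrsim1/\Omega$, $\tau=\Omega^{-1+o(1)}$, and $\log n=\Omega^{o(1)}$.
\item Let $a<\infty$. For $u>0$ and $\omega\to\infty$, both $|L_0(iu\omega)/L_0(i\omega)|$ and $L(u\omega)/|L_0(i\omega)|$ tend to $u^{-a}$. Moreover, $|L_0(i\omega)/L_0(iu\omega)|\lesssim1+u^a$, $1/L_0$ is polynomially bounded on $\Re p\ge0$, $\Omega$ is regularly varying with index $1/(2m)$, and $\tau\sim1/(\theta\Omega)$.
\item Let $a=\infty$. Then $\tau\Omega\to\infty$, and $\tau$ changes by a factor $1+o(1)$ if $\log n$ changes by $O(1)$ or $d$ by $O(1/\log n)$. For $|\omega|\ge\Omega$ and $0\le b\le2/\tau$, one has $|L_0(b+i\omega)|\lesssim|L_0(i\omega)|$. The outer function
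\begin{align*}
\Theta(p)=\exp\left(-\frac{2p}\pi\int_\Omega^\infty\frac{\varrho(\omega)}{p^2+\omega^2}\rd\omega\right),\qquad\Re p>0,
\end{align*}
satisfies $|\Theta(p)|\le\min\{1,\sqrt n\,|L_0(p)|/|p|^d\}$, with equality on the imaginary axis, and $\Theta(p/\tau)\to e^{-p}$ locally uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
Directly from the integral defining $\Phi$,
\begin{align}\label{eq:phi}
|\Phi(p)|\lesssim\Phi(|p|),\qquad|\Phi(p+b)-\Phi(p)|\le\Phi(b),\qquad\Re p\ge0,\ b>0 .
\end{align}
Let $A(\omega)=\Re\Phi(i\omega)$, take $\kappa$ right-continuous, and define the measure $\nu$ by $\nu((x,\infty))=\kappa(x)$. For $u\ge1$, Fubini's theorem gives
\begin{align}\label{eq:A}
A(u\omega)-A(\omega)=\int\left(\int_{\omega y}^{u\omega y}\frac{1-\cos x}x\rd x\right)\nu(\mathrm dy).
\end{align}
The inner integral lies in $[0,2+\log u]$ and differs from $\log u$ by at most $2/(\omega y)$.

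(a) Monotonicity follows from \eqref{eq:A}. As $f\in L^2$, the monotone function $|L_0(i\omega)|^2$ is integrable, and hence $o(1/\omega)$. The rest follows from assumption \ref{as:2}, \eqref{eq:phi}, and the Riemann-Lebesgue lemma applied to $\Phi(c+i\omega)-\Phi(i\omega)$.

(b) By \eqref{eq:phi}, $A(\omega)=O(\omega^\epsilon)$ for all $\epsilon>0$. Insert this into
\begin{align*}
\varrho(\omega)=A(\omega)-A(\Omega)+d\log(\omega/\Omega),\qquad\tfrac12\log n=A(\Omega)+d\log\Omega-\log c_0 .
\end{align*}

(c) The measure $\nu$ has mass $a$. The first limit and the bound follow from \eqref{eq:A} by dominated convergence. The second limit follows in the same way, because
\begin{align*}
\int_0^{uz}\frac{1-e^{-x}}x\rd x-\int_0^z\frac{1-\cos x}x\rd x
\end{align*}
is bounded in $z$ and tends to $\log u$. Since $\Phi(p)=O(\log p)$, \eqref{eq:phi} bounds $1/L_0$ polynomially. Finally, $\omega^de^{A(\omega)}$ is regularly varying with index $m$, and $\varrho(u\Omega)\to m\log u$. Dominated convergence gives $\tau\Omega\to2m/\pi$.

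(d) By \eqref{eq:A}, $A(u\omega)-A(\omega)\ge\kappa(1/\omega)(\log u-2)$. Integrating over $u\ge e^2$ in \eqref{eq:tau} yields
\begin{align}\label{eq:kap}
\tau\gtrsim\kappa(1/\omega)/\omega\qquad\text{for all }\omega\ge\Omega .
\end{align}
In particular, $\tau\Omega\to\infty$. The stated changes of $n$ and $d$ alter $\max(\varrho,0)$ by $O(1+\log\omega/\log n)$, and only above the smaller of the two cutoffs, say $\Omega_0$. They alter $\tau$ by $O(1/\Omega_0)$, which is negligible by \eqref{eq:kap}. Next,
\begin{align*}
\Re\Phi(b+i\omega)-A(\omega)=\int_0^\infty\cos(\omega x)\,\frac{(1-e^{-bx})\kappa(x)}x\rd x .
\end{align*}
The fraction is nonincreasing and at most $b\kappa(x)$, and the integrand is nonnegative on $(0,1/\omega)$. By the second mean value theorem, the integral is at least $-2b\kappa(1/\omega)/\omega$, which is bounded below by \eqref{eq:kap}.

By construction, $\log|\Theta|$ is the Poisson integral of $-\max(\varrho(|\omega|),0)$. The Poisson integral of $-\varrho(|\omega|)$ is $\log(\sqrt n|L_0(p)|/|p|^d)$, since those of $1-\cos(\omega x)$ and $\log|\omega|$ are $\Re(1-e^{-px})$ and $\log|p|$. This proves the bound on $\Theta$. Finally, $-\log\Theta(p/\tau)$ is an average of $p/(1+p^2/(\tau\omega)^2)$ over $\omega\ge\Omega$, and $\tau\Omega\to\infty$.
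\end{proof}

Write $(g\star v)(r)=\int_0^\infty g(s)v(r+s)\rd s$, $r>0$, for the adjoint of convolution with $g$.

\begin{lemma}[Solution of the scale-free problem]\label{L:sine}
Let $d>1/2$ and $0<a<\infty$. There are real $\psi,w_*\in L^2(0,\infty)$ with $\int|\psi(r)|(r^{d-1}+r^{m-1/2})\rd r<\infty$ such that
\begin{align*}
\psi+\chi_m*w_*=\chi_d,\qquad w_*=\chi_m\star\psi,\qquad
\|\psi\|^2+\|w_*\|^2=\langle\psi,\chi_d\rangle=\theta^{1-2d}c(d,a).
\end{align*}
\end{lemma}

\begin{proof}
The double sine function with periods $1$ and $2m$ is given for $0<\Re z<1+2m$ by
\begin{align*}
\log S_2(z)=\int_0^\infty\left(\frac{\sinh((2z-1-2m)t)}{2\sinh(t)\sinh(2mt)}-\frac{2z-1-2m}{4mt}\right)\frac{\mathrm dt}t .
\end{align*}
The following properties are known \citep{Rui1997,KurKoy2003,KuzKwa2018}. It is meromorphic, with zeros at $-j-2ml$ and poles at $1+2m+j+2ml$ for integers $j,l\ge0$. It satisfies $S_2(1)=\sqrt{2m}$ and
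\begin{align*}
S_2(z+1)=\frac{S_2(z)}{2\sin(\theta z)},\qquad S_2(z+2m)=\frac{S_2(z)}{2\sin(\pi z)},\qquad S_2(z)S_2(1+2m-z)=1 .
\end{align*}
In vertical strips, $\log|S_2(z)|=\theta|\Im z|(m+\frac12-\Re z)+O(1)$ as $|\Im z|\to\infty$.

Put $G(s)=S_2(s)/(2\sqrt m\,S_2(s+m))$. The identities give $S_2(1+m)=2^{-1/2}$, hence $G(1)=1$, and
\begin{align}\label{eq:G}
G(s+2m)=G(s)\frac{\sin(\pi(s+m))}{\sin(\pi s)},\qquad\Gamma(s)G(s)G(1-s)=\frac\theta{\Gamma(1-s)} .
\end{align}
Subtracting the integral representations of $\log G(d)$ and $\log G(1)$ shows that $\log G(d)$ equals the integral in \eqref{eq:c}. Define
\begin{align*}
U(s)=\frac{G(d)G(s)}{\sin(\theta(s+d-1))},\qquad\Psi(s)=\Gamma(s)U(s),\qquad
\psi(r)=\frac1{2\pi i}\int_{\Re s=1/2}\Psi(s)r^{-s}\rd s .
\end{align*}
The zeros of $G$ cancel the poles of $\Gamma$. Thus the only pole of $\Psi$ in $-m<\Re s<m+a+1$ is $s=1-d$, with residue $1/\Gamma(d)$ by \eqref{eq:G}. Since $|G(s)|$ is of order $e^{\pi|\Im s|/2}$, Stirling's formula shows that $\Psi$ decays exponentially in vertical strips. Consequently, $\psi\in L^2$ and $|\psi(r)|\lesssim r^{-b}$ for every $b\in(1-d,m+a+1)$. This gives the stated integrability.

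Move the contour to $\Re s=m+1/2$ and use $\chi_m\star r^{-s}=r^{m-s}\Gamma(s-m)/\Gamma(s)$. This shows that $w_*:=\chi_m\star\psi$ has the Mellin transform $\Gamma(s)U(s+m)$ on $\Re s=1/2$, so $w_*\in L^2$. On that line, $\chi_m*r^{-s}=r^{m-s}\Gamma(1-s)/\Gamma(1-s+m)$. After substituting $s+m$ for $s$,
\begin{align*}
(\chi_m*w_*)(r)=\frac1{2\pi i}\int_{\Re s=1/2-m}\frac{\pi\,U(s+2m)}{\sin(\pi(s+m))\,\Gamma(1-s)}\,r^{-s}\rd s .
\end{align*}
By \eqref{eq:G}, the fraction equals $-\Psi(s)$. Moving the contour back across the pole gives $\chi_m*w_*=\chi_d-\psi$. As $\chi_m*|w_*|\lesssim r^{m-1/2}$, Fubini's theorem applies, and
\begin{align*}
\|\psi\|^2+\|w_*\|^2=\langle\psi,\psi+\chi_m*w_*\rangle=\langle\psi,\chi_d\rangle=\frac{\Psi(d)}{\Gamma(d)}=\frac{G(d)^2}{\sin((2d-1)\theta)},
\end{align*}
which is $\theta^{1-2d}c(d,a)$.
\end{proof}

\begin{lemma}[Linear lower bound]\label{L:linear}
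Let $\delta=\tau(N)\log^2N$ and, with norms taken on $(0,\delta)$,
\begin{align*}
P(n)=\max_{v\ne0}\frac{(\chi_d*v)(\delta)^2}{\|v\|^2+n\|f*\chi_d*v\|^2}.
\end{align*}
Under assumption \ref{as:2}, $P(n)\ge(1-o(1))\,c(d,a)\,\tau(n)^{2H}$, uniformly for $n/N$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
After reversing time, the ratio is $\langle v,\chi_d\rangle^2/(\|v\|^2+n\|(f*\chi_d)\star v\|^2)$.

Let $a<\infty$ and $h=1/\Omega(n)$. Take $v(r)=\psi_M(r/h)$, where $\psi_M$ is the function $\psi$ of lemma \ref{L:sine} cut off at $M$. By lemma \ref{L:delay}(c) and the continuity theorem for Laplace transforms, the measures $F(h\rd r)/|L_0(i/h)|$ converge vaguely to $\chi_a(r)\rd r$. The function $\chi_d\star\psi_M$ is continuous and vanishes beyond $M$, and $nh^{2d}|L_0(i/h)|^2=1$. Hence the ratio, divided by $h^{2H}$, tends to
\begin{align*}
\frac{\langle\psi_M,\chi_d\rangle^2}{\|\psi_M\|^2+\|\chi_m\star\psi_M\|^2}.
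\end{align*}
By Minkowski's inequality, $\|\chi_m\star(\psi-\psi_M)\|\lesssim\int_M^\infty|\psi(r)|r^{m-1/2}\rd r$. As $M\to\infty$, the last display thus tends to $\theta^{1-2d}c(d,a)$. The claim follows from $h\sim\theta\tau(n)$.

Let $a=\infty$ and $\tau=\tau(n)\sim\tau(N)$. Denote convolution with $\sqrt n\,f*\chi_d$ by $\mathcal M$. On $L^2(0,\delta)$,
\begin{align*}
P(n)=\langle\chi_d,(\mathrm{Id}+\mathcal M\mathcal M^*)^{-1}\chi_d\rangle=\min_w\big\{\|\chi_d-\mathcal Mw\|^2+\|w\|^2\big\}.
\end{align*}
It suffices to consider a subsequence along which $P(n)\lesssim\tau^{2H}$. Extend the minimizer $w$ by zero, and set $y=\mathcal Mw$ on $(0,\infty)$ and $y_1(r)=e^{-r/\tau}y(r)$. On $(0,\delta)$, the norm of $y_1$ is $O(\tau^H)$. Beyond $\delta$, the Cauchy-Schwarz inequality gives $|y(r)|\lesssim\sqrt n\,\tau^Hr^H$, while $\delta/\tau\sim\log^2N$. Therefore $\|y_1\|\lesssim\tau^H$ on the whole half-line.

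For $|\omega|\ge\Omega(n)$, lemma \ref{L:delay}(a) and (d) give $|\tilde y_1(i\omega)|\lesssim|\Theta(i\omega)|\,|\tilde w(1/\tau+i\omega)|$. For all other $\omega$, $|\Theta(i\omega)|=1$. Thus $\|\tilde y_1/\Theta\|\lesssim\tau^H$. Since $\Theta$ is outer, Smirnov's theorem places $\tilde y_1/\Theta$ in the Hardy space $H^2$ of the right half-plane.

The rescaled functions $\tau^{1/2-H}y_1(\tau\,\cdot)$ are therefore bounded in $L^2$, and their transforms equal $\Theta(p/\tau)$ times a bounded sequence in $H^2$. By lemma \ref{L:delay}(d), every weak limit has its transform in $e^{-p}H^2$, and so vanishes on $(0,1)$. Hence $\tau^{1/2-H}y(\tau\,\cdot)\to0$ weakly in $L^2(0,1)$. By weak lower semicontinuity of the norm,
\begin{align*}
\liminf\tau^{-2H}P(n)\ge\liminf\tau^{-2H}\int_0^\tau(\chi_d-y)^2\ge\int_0^1\chi_d^2=c(d,\infty),
\end{align*}
as claimed.
\end{proof}

\begin{lemma}[Nearly optimal kernels]\label{L:kernel}
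Let $1/2<d\le d_{max}$.
\begin{enumerate}[label=(\alph*)]
\item For $a<\infty$, $\inf_{k\in\mathcal K}\{V(k)+\|p^a\tilde k\|^2\}\le\theta^{1-2d}c(d,a)$.
\item The infimum of $V(k)$ over those $k\in\mathcal K$ for which $e^p\tilde k(p)$ also decreases rapidly on a half-plane $\Re p\ge-b$, $b>0$, is at most $c(d,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), take $\psi$ from lemma \ref{L:sine}. In (b), let $\psi$ be $\chi_d$ cut off at one, so that $\|\psi\|^2=c(d,\infty)$. For $0<b,\epsilon\le1$, define
\begin{align*}
\tilde\psi_b(p)=\tilde\psi(p+b)\,(1+b/p)^d\,\big(1-\tilde\varphi(p/b)\big),\qquad
\tilde k(p)=\tilde\varphi(\epsilon p)\big(1-p^d\tilde\psi_b(p)\big).
\end{align*}
The product $p^d\tilde\psi_b(p)$ is analytic and polynomially bounded on $\Re p\ge-b/2$, and it is $O(p^{K+1})$ at zero. Hence $k\in\mathcal K$. On the imaginary axis, the factor multiplying $\tilde\psi(p+b)$ is bounded uniformly in $b$ and tends to one. Thus $\tilde\psi_b\to\tilde\psi$ in $L^2$ as $b\to0$. Now
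\begin{align*}
\frac{1-\tilde k}{p^d}=\frac{1-\tilde\varphi(\epsilon p)}{p^d}+\tilde\varphi(\epsilon p)\tilde\psi_b,\qquad
p^a\tilde k=\tilde\varphi(\epsilon p)\big(p^a-p^m\tilde\psi_b\big).
\end{align*}
Let first $b\to0$ and then $\epsilon\to0$. The first expression converges to $\tilde\psi$ in $L^2$, as its leading term has norm $O(\epsilon^H)$. In case (a), the second converges to $p^a-p^m\tilde\psi=\tilde w_*$. In case (b), both $e^p(1-(p+b)^d\tilde\psi(p+b))$ and $e^p\tilde\varphi(p/b)$ are polynomially bounded on $\Re p\ge-b/2$, because $\chi_d-\psi$ and $\varphi$ vanish on $(0,1)$. Hence $e^p\tilde k(p)$ decreases rapidly.
\end{proof}

The last lemma is of the type studied by \citet{Roo1999}. Its proof follows the Charlier-Parseval method of \citet{ZacHwa2010}.

\begin{lemma}[Poisson approximation]\label{L:poisson}
Consider finitely many independent points, where the $j$-th falls into an interval of length $\delta$ with defective density $f_j\le M$, and let $M\delta<1$. The total variation distance between the resulting point process and the Poisson process with intensity $\sum_jf_j$ is at most $(M\delta/(1-M\delta))^{1/2}$.
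\end{lemma}

\begin{proof}
By martingale convergence along refining partitions, it suffices to bound the chi-square divergence $\mathcal D$ of the counts $Y_l$ in finitely many cells. Let $p_{jl}$ be the cell probabilities and $\Lambda_l=\sum_jp_{jl}$, and discard cells with $\Lambda_l=0$. The expression $\prod_l(1+u_l)^{Y_l}e^{-\Lambda_lu_l}$ generates the Charlier polynomials, which form an orthogonal basis under the Poisson law. Under the actual law, its expectation is
\begin{align*}
\mathcal G(u)=\prod_j(1+z_j)e^{-z_j},\qquad z_j=\sum_lp_{jl}u_l .
\end{align*}
Parseval's identity gives $1+\mathcal D=\E|\mathcal G(u)|^2$, where the $u_l$ are independent circular complex Gaussian variables with $\E|u_l|^2=1/\Lambda_l$. Now $|(1+z)e^{-z}|^2\le e^{|z|^2}$. The sum $\sum_j|z_j|^2$ is a nonnegative combination of independent standard exponential variables with total weight
\begin{align*}
\sum_{j,l}p_{jl}^2/\Lambda_l\le\sum_l\max_jp_{jl}\le M\delta .
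\end{align*}
Hence $1+\mathcal D\le1/(1-M\delta)$, and the total variation distance is at most $\mathcal D^{1/2}$.
\end{proof}

\end{document}
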